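\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{conclusion}{Conclusion}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tp}{\theta_k^{\mathrm{pair}}}
\newcommand{\ttr}{\theta_k^{\mathrm{tree}}}
\newcommand{\cG}{\mathcal{G}}

\title{Aspiration and cooperation on arbitrary regular graphs:\\ weak-selection conditions beyond the pair approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We consider Kroumi's update rule, in which individuals who fall short of their aspired level tend to imitate a fit neighbor, for any $2\times2$ game on a connected $k$-regular graph. The selection intensity tends to zero before the population size $N$ tends to infinity. The graph then enters the fixation probabilities through $k$, $N$ and one further number $\theta$, which multiplies the non-additive part of the game. The pair approximation predicts $\theta=(k-2)(3k+2)/(6k^2)$. We prove that, for each fixed $k\geq3$, this value is a strict upper bound on all sufficiently large graphs, with an explicit gap. No symmetry or mixing is assumed. For $k\geq100$ we determine both extreme limits of $\theta$: the lower one is $0$, and the upper one is given by three random walks on the regular tree and is attained by random regular graphs. This yields a sharp condition for cooperation to be favored on every large $k$-regular graph. For $3\leq k\leq99$ the bound by the tree constant is proved for graphs whose girth tends to infinity.

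\medskip
\noindent\textbf{Keywords and phrases}: Fixation probability; Aspiration; Pair approximation; Coalescing random walks; Stable polynomials

\noindent\textbf{Mathematics Subject Classification (2020)}: Primary 92D25; Secondary 60K35, 91A22

\section{Introduction}
In a finite population, selection is said to favor a strategy if a single mutant using it fixes more often than a neutral mutant (Nowak \textit{et al.} \cite{NSTF}). On regular graphs this test is commonly carried out by the pair approximation, which gave the rule $b/c>k$ for death-birth updating and a companion condition for general games (Ohtsuki \textit{et al.} \cite{OHLN}).

Kroumi \cite{K} introduced a rule in which an individual first compares its payoff with an aspired level and then, more readily if dissatisfied, imitates a neighbor. His main result is a condition on the payoffs $R,S,T,P$, the aspired levels and the degree $k$ for selection to favor cooperation on a large regular graph. For $k\geq3$ it rests on the pair approximation followed by a diffusion approximation.

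Rigorous results of this kind are well developed for additive games, those with $R-S-T+P=0$. There the first-order effect of selection involves only two ancestral lineages, and it can be computed in closed form on regular graphs (Chen \cite{C13}, Allen \textit{et al.} \cite{A17}). For other games three lineages are needed, as they already are without spatial structure (Lessard and Ladret \cite{LL}). On any given graph the answer can be found by solving a linear system (McAvoy and Allen \cite{MA}). Limit equations with coefficients defined by coalescing walks are known on lattices and tori of dimension at least three (Durrett \cite{D14}, Cox and Durrett \cite{CD}) and on other growing graphs under additional assumptions (Chen \cite{C20}). The proof of the diffusion approximation of \cite{OHLN} on random regular graphs is restricted to additive games (Chen \cite{C17}). To our knowledge, these works leave open what the degree alone implies for a non-additive game.

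We address this question for all connected regular graphs of a fixed degree $k\geq3$. The three-lineage effect is measured by a number $\theta(G)$. We show that on every large graph it stays below its pair-approximation value by a margin depending only on $k$. Hence, on large graphs, the condition of \cite{K} is sufficient but not necessary when $R-S-T+P>0$, and necessary but not sufficient when $R-S-T+P<0$. For $k\geq100$ we find the best possible bound, which is given by the regular tree. The same statements hold for death-birth updating.

The first-order expansion from which we start is obtained by the method of \cite{C13,A17,MA}. The new part is the upper bounds on $\theta(G)$. Durrett \cite{D14} points out that the pair approximation treats certain coalescence events as independent, and our first step is to replace this independence by an inequality. We prove it with stable polynomials, an approach to particle systems due to Borcea \textit{et al.} \cite{BBL} and Liggett and Vandenberg-Rodes \cite{LV}. The second step turns local inequalities between non-collision probabilities into bounds on mean collision times without any mixing assumption. The third compares an arbitrary graph with its universal cover.

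Section 2 gives the model and Section 3 the results. Section 4 treats a Prisoner's Dilemma with synergy, and Section 5 is a discussion. The numbered Conclusions are theorems, whose proofs are completed in Appendices A to D.

\section{Model}
Let $G$ be a connected simple $k$-regular graph with vertex set $V$ of size $N\geq3$. Each vertex holds a cooperator $C$ or a defector $D$. The payoff $\Pi_x$ of individual $x$ is the average over its $k$ neighbors of its gains in the game
\[
\bordermatrix{ & C & D\cr C& R&S\cr D&T&P\cr}.
\]
The dynamics are those of \cite{K}. In each step a uniformly chosen individual $x$ draws a fresh aspired level $\alpha$. This level is bounded, and its law depends only on the strategy of $x$, with mean $\tilde\alpha_C$ or $\tilde\alpha_D$. With probability $1/(1+e^{-\delta(\Pi_x-\alpha)})$ nothing changes. Otherwise $x$ copies a neighbor $y$, chosen with probability proportional to $1+\delta\Pi_y$. We put
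\[
\Delta\alpha=\tilde\alpha_D-\tilde\alpha_C,\qquad d=R-S-T+P.
\]
Let $\rho_C(\delta)$ and $\rho_D(\delta)$ be the fixation probabilities of a single, uniformly placed cooperator and defector. Weak selection \emph{favors} cooperation on $G$ if $\rho_C(\delta)>1/N$ for all sufficiently small $\delta>0$, and \emph{disfavors} it if the reverse inequality holds. The range of $\delta$ may depend on $G$.

A \emph{walker} jumps at rate one to a uniformly chosen neighbor. Let $\tau(x,y)$ and $\tau(x,y,z)$ be the mean times until the first collision among independent walkers started at the indicated vertices. They are zero if two starting points coincide. Let $v_0,v_1,v_2,\ldots$ be a discrete-time simple random walk with $v_0$ uniform. Define
\begin{equation}\label{theta}
M_j=\E\,\tau(v_0,v_1,v_j)\quad(j=2,3),\qquad \theta(G)=\frac{M_2+2M_3}{N}>0.
\end{equation}
On the infinite $k$-regular tree, $k\geq3$, let $p_j$ be the probability that three independent walkers started at $v_0,v_1,v_j$ never collide, where now $v_0$ is any fixed vertex. Define
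\begin{equation}\label{constants}
\kappa_j=\frac{k-1}{k-2}\,p_j,\qquad \ttr=\frac{\kappa_2+2\kappa_3}{6},\qquad \tp=\frac{(k-2)(3k+2)}{6k^2}.
\end{equation}

\section{Fixation probabilities}
Write
\[
L=\frac{3k+2}{2k}(R-P)+\frac{3k-2}{2k}(S-T)+\Delta\alpha,\qquad L_N=L-\frac{5(R-P)+\Delta\alpha}{N}.
\]
The following expansion is derived in Appendix A.

\begin{conclusion}\label{c1}
On every connected $k$-regular graph with $N\geq3$ vertices, as $\delta\to0$,
\begin{align*}
\rho_C(\delta)&=\frac1N+\frac\delta4\big[L_N-\theta(G)\,d\big]+\mathcal O(\delta^2),\\
\rho_D(\delta)&=\frac1N+\frac\delta4\big[-L_N-\theta(G)\,d\big]+\mathcal O(\delta^2).
\end{align*}
\end{conclusion}

\subsection{First test: $\rho_C(\delta)>1/N$}
In this notation, the condition in \cite[Conclusion 1]{K} reads $L-\tp d>0$. It therefore amounts to the prediction that $\theta(G)\to\tp$. Let $\theta_k^-$ and $\theta_k^+$ be the lower and upper limits of $\theta(G)$ as $N\to\infty$, taken over \emph{all} connected $k$-regular graphs. Our main result is the following.

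\begin{conclusion}\label{c2}
Fix $k\geq3$.
\begin{itemize}
\item[(a)] We have $\theta_k^-=0$. For $k=4$, this limit is attained along the square tori $(\mathbb Z/n\mathbb Z)^2$.
\item[(b)] For a uniformly random $k$-regular graph, $\theta(G)\to\ttr$ in probability. Along any sequence of connected $k$-regular graphs whose girth tends to infinity, $\limsup\theta(G)\leq\ttr$.
\item[(c)] We have
\[
\tp-\frac{k+4}{3k^2(k-2)}\;\leq\;\ttr\;\leq\;\theta_k^+\;\leq\;\tp-\frac{2(k-1)(k^2-4)}{81k^5}.
\]
\item[(d)] If $k\geq100$, then $\theta_k^+=\ttr$.
\end{itemize}
\end{conclusion}

The proof occupies Appendices B, C and D. Since $L_N\to L$, and the limit points of $\theta(G)$ lie in $[0,\theta_k^+]$ and include both endpoints, we obtain the following criterion.

\begin{conclusion}\label{c3}
Fix $k\geq3$, the game and the aspired levels. If
\begin{equation}\label{criterion}
\min\{L,\;L-\theta_k^+d\}>0,
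\end{equation}
then weak selection favors cooperation on every sufficiently large connected $k$-regular graph. If this minimum is negative, it disfavors cooperation on arbitrarily large such graphs. If both terms are negative, it disfavors cooperation on all sufficiently large ones. The same statements hold for defection with $-L$ in place of $L$. For $k\geq100$ the constant $\theta_k^+$ equals $\ttr$.
\end{conclusion}

For $d=0$ this proves the condition of \cite{K}. For $d>0$, that condition implies (\ref{criterion}), and so it is sufficient on every large graph. For $d<0$, it is necessary for cooperation to be favored on arbitrarily large graphs. In the nonempty open set of games with $d\neq0$ and
\[
\theta_k^+<L/d<\tp,
\]
it gives the wrong answer on every sufficiently large connected $k$-regular graph, including random regular graphs.

\subsection{Second test: $\rho_C(\delta)>\rho_D(\delta)$}
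The term $\theta(G)d$ cancels when the two expansions in Conclusion \ref{c1} are subtracted.

\begin{conclusion}\label{c4}
On every connected $k$-regular graph with $N\geq3$,
\[
\rho_C(\delta)-\rho_D(\delta)=\frac\delta2L_N+\mathcal O(\delta^2).
\]
\end{conclusion}

Thus the condition $L>0$ of \cite[Conclusion 4]{K} is correct on all large regular graphs. For $\Delta\alpha=0$, the structure coefficient (Tarnita \textit{et al.} \cite{T09}) is exactly $\sigma=(3k+2-10k/N)/(3k-2)$.

\section{Example: the Prisoner's Dilemma with synergy}
Let $R=b-c+d$, $S=-c$, $T=b$ and $P=0$, so that $d$ is the extra gain from mutual cooperation. Along graphs with $\theta(G)\to\theta$, weak selection eventually favors cooperation if
\[
\Delta\alpha+\frac2k\,b+\Big(\frac{3k+2}{2k}-\theta\Big)d>3c,
\]
and eventually disfavors it under the reverse inequality. By Conclusion \ref{c2}, the pair approximation gives synergy too little weight for every $k\geq3$. When $d>0$, it overestimates the difference in aspired level that cooperation requires.

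For $k=4$ the predicted weight of $d$ is $35/24$, whereas on large square tori the weight tends to $7/4$. Take $c=1$ and $\Delta\alpha=0$. If $b=4$ and $d=0.6$, then $L=0.05$ and $L-\theta_4^{\mathrm{pair}}d=-0.125$, so cooperation is favored on these tori against the prediction. If $b=8$ and $d=-0.6$, both signs are reversed.

\section{Discussion}
The two tests behave differently. The comparison of $\rho_C$ with $\rho_D$ depends to first order only on the degree and the size of the graph. The comparison with $1/N$ depends on its geometry, and Conclusion \ref{c2} bounds this dependence. The gap $\tp-\theta_k^+$ is of exact order $k^{-2}$. The pair approximation is therefore close for random regular graphs of high degree, but it can be far off on low-dimensional graphs.

Our estimates treat $M_2$ and $M_3$ separately, so they also cover death-birth updating. Omitting the aspiration step in Appendix A leaves $M_3/N$ in the role of $\theta$. Its pair-approximation value in \cite{OHLN} is $(k-2)(k+1)/(6k^2)$, while (\ref{M2}) and (\ref{M3}) below give
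\[
\limsup_{N\to\infty}\frac{M_3}{N}\leq\frac{(k-2)(k+1)}{6k^2}-\frac{2(k-1)(k-2)}{81k^5}\qquad(k\geq3).
\]
For $k\geq100$ this upper limit equals $\kappa_3/6$.

We have not determined $\theta_k^+$ for $3\leq k\leq99$, although we expect it to equal $\ttr$ there too. We also make no claim about a selection intensity that stays fixed as $N$ grows.

\section{Appendix A: The first-order expansion}
\subsection{Notation and two-lineage times}
Let $Q$ be the transition matrix of simple random walk on $G$, let $Q^n_x$ be row $x$ of $Q^n$, and let $H_t=e^{t(Q-I)}$. These matrices are symmetric. The average of a function over $V$ is written $\av{\cdot}$, and $\pi$ is the uniform probability vector.

Let $g_t(x,y)$ and $K_t(x,y,z)$ be the probabilities of no collision during $[0,t]$ among two and three independent walkers. They decrease in $t$, vanish when two arguments coincide, and integrate over $t$ to $\tau$. We extend $g_t$, $K_t$ and $\tau$ multilinearly to vectors indexed by $V$, identifying a vertex with its point mass. If $A_t(x)$ is the position at time $t$ of the walker from $x$ in a system of coalescing walkers, then $g_t$ and $K_t$ are the probabilities that the corresponding values of $A_t$ are distinct.

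First-step analysis for the matrix $\tau=(\tau(x,y))$ gives
\begin{equation}\label{poisson}
(I-Q)\tau+\tau(I-Q)=J-U,
\end{equation}
where $J$ is the all-ones matrix and $U$ is diagonal with entries $1+2\tau(x,Q_x)>0$. Summing all entries gives $\operatorname{Tr}U=N^2$. Put $\tau_n=\E\tau(v_0,v_n)$. For $n=0,1,2$ the diagonal of $Q^n$ is constant, equal to $1,0,1/k$. Multiplying (\ref{poisson}) by $Q^n$ and taking traces gives $2(\tau_n-\tau_{n+1})=1-NQ^n(x,x)$ for these $n$. Hence, as in \cite{C13,A17},
\begin{equation}\label{taus}
\tau_1=\frac{N-1}2,\qquad\tau_2=\frac{N-2}2,\qquad\tau_3=\frac{N-3+N/k}2.
\end{equation}

\subsection{Proof of Conclusion \ref{c1}}
Set $\xi_x=1$ for a cooperator and $\xi_x=-1$ for a defector. Up to additive constants, the payoff and the mean aspired level are
\[
\Pi=c_1\xi+c_2Q\xi+\frac d4\,\xi\,Q\xi,\qquad\tilde\alpha=-\frac{\Delta\alpha}{2}\xi,
\]
where $4c_1=R+S-T-P$, $4c_2=R-S+T-P$, and products are pointwise. Use the one-step probabilities, multiplied by $2N$, as jump rates. This does not change fixation probabilities. Then $x$ copies $y$ at rate
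\[
Q(x,y)\Big[1+\delta\Big(\Pi_y-(Q\Pi)_x+\frac{\tilde\alpha_x-\Pi_x}2\Big)+\mathcal O(\delta^2)\Big].
\]
The drift of $\av\xi$ is zero in the two absorbing states. Elsewhere it is $\delta\Phi(\xi)+\mathcal O(\delta^2)$, with
\[
\Phi=\av{\Pi\,(I-Q^2)\xi}+\tfrac12\av{(\Pi-\tilde\alpha)(I-Q)\xi}.
\]
The mean occupation times of the finitely many transient states are smooth in $\delta$. Integrating the drift up to absorption therefore gives
\[
\rho_C(\delta)=\frac1N+\frac\delta2\int_0^\infty\E_0\Phi(\xi(t))\,dt+\mathcal O(\delta^2),
\]
where $\E_0$ refers to $\delta=0$. In that case ancestral lines are coalescing walkers. As the initial cooperator is uniformly placed, at time $t$ we have
\[
\E_0\xi_x=-1+\frac2N,\quad\E_0[\xi_x\xi_y]=1-\frac4Ng_t(x,y),\quad\E_0[\xi_x\xi_y\xi_z]=-1+\frac2N+\frac4NK_t(x,y,z).
\]
Consequently
\[
\frac N4\int_0^\infty\E_0\Phi\,dt=c_1\Big(\tau_2+\frac{\tau_1}2\Big)+c_2\Big(\tau_3-\tau_1+\frac{\tau_2-\tau_1}2\Big)+\frac{\Delta\alpha}4\tau_1-\frac d4\Big(M_3+\frac{M_2}2\Big).
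\]
Inserting (\ref{taus}) gives the formula for $\rho_C$. Exchanging the two strategies changes the sign of $L_N$ and preserves $d$, which gives the formula for $\rho_D$. \qed

\section{Appendix B: Inequalities for three walkers}
\subsection{Stability}
A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. Let $\mathcal S$ consist of the stable polynomials and the zero polynomial. We use two standard facts. The class $\mathcal S$ is closed under partial differentiation, under setting a variable to zero, and under limits of bounded degree \cite{W}. If a real polynomial $a_0+a_1z+a_2w+a_3zw$ belongs to $\mathcal S$, then $a_0a_3\leq a_1a_2$ \cite{Br}.

\begin{lemma}\label{stable}
For all vertices $x,y,z$ and all vectors $\mu,\nu$ with positive entries,
\begin{align}
K_t(x,y,z)&\leq g_t(x,y)\,g_t(x,z),\label{product}\\
K_t(\nu,\nu,\nu)\,K_t(\mu,\mu,\mu)&\leq K_t(\nu,\nu,\mu)\,K_t(\nu,\mu,\mu).\label{newton}
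\end{align}
\end{lemma}
\begin{proof}
We first recall why deleting the terms of degree at least two in a variable $z$ preserves $\mathcal S$. Let $F=F_0+F_1z+\cdots\in\mathcal S$, so that $F_0,F_1\in\mathcal S$. If $F_0\equiv0$, then $F_1z\in\mathcal S$. Otherwise fix the other variables in the upper half-plane. Then $F_0\neq0$, and the roots $\zeta_i$ of $F$ satisfy $\operatorname{Im}\zeta_i\leq0$. Hence $F_1/F_0=-\sum_i1/\zeta_i$ has nonpositive imaginary part, and $F_0+F_1z=F_0z(1/z+F_1/F_0)\neq0$ for $\operatorname{Im}z>0$.

For $0<h<1$ and a multi-affine polynomial $F$ in $\mathbf z=(z_x)_{x\in V}$, let $\Psi_hF$ be the multi-affine part of $F((1-h)\mathbf z+hQ\mathbf z)$. Then $\Psi_h$ preserves $\mathcal S$. On the coefficients $u(B)$, $B\subseteq V$, it acts as $I+h\mathcal A+\mathcal O(h^2)$, where by the symmetry of $Q$,
\[
\mathcal Au(B)=\sum_{x\in B}\sum_{y\notin B}Q(x,y)\,u\big((B\setminus\{x\})\cup\{y\}\big)-|B|\,u(B).
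\]
This is the generator of independent walkers killed at their first collision. So $u_t=e^{t\mathcal A}1$ is their survival probability, and $e^{t\mathcal A}=\lim_n\Psi_{t/n}^n$ preserves $\mathcal S$.

Applying this to $\prod_x(1+z_x)$ shows that $\sum_Bu_t(B)\prod_{x\in B}z_x$ is stable. For distinct $x,y,z$, differentiate in the variable of $x$ and set all variables except those of $y$ and $z$ to zero. The four remaining coefficients are $1$, $g_t(x,y)$, $g_t(x,z)$ and $K_t(x,y,z)$, which proves (\ref{product}). For other triples (\ref{product}) is trivial.

The third elementary symmetric polynomial is stable, being a multiple of a derivative of $\prod_x(w+z_x)$ at $w=0$. Hence $K_t(\mathbf z,\mathbf z,\mathbf z)$ is stable. Its restriction to $\mathbf z=\nu+\lambda\mu$ is thus a real-rooted cubic $b_0+3b_1\lambda+3b_2\lambda^2+b_3\lambda^3$ with positive coefficients. Newton's inequalities $b_1^2\geq b_0b_2$ and $b_2^2\geq b_1b_3$ give $b_0b_3\leq b_1b_2$, which is (\ref{newton}).
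\end{proof}

\subsection{A family of test functions}
On distinct triples, $\partial_tK_t$ equals the generator of three free walkers applied to $K_t$. On a triple $(x,x,z)$ the former is zero and the latter equals $2K_t(x,Q_x,z)$. For a fixed vector $\mu$ it follows that
\begin{equation}\label{flux}
\frac{d}{dt}K_t(\mu,\mu,\mu)=3K_t((Q-I)\mu,\mu,\mu)-6\sum_x\mu(x)^2K_t(x,Q_x,\mu).
\end{equation}
Taking $\mu=\pi$ gives, for every $t_0\geq0$,
\begin{equation}\label{kac}
\int_{t_0}^\infty\av{K_t(\cdot,Q_\cdot,\pi)}\,dt=\frac N6K_{t_0}(\pi,\pi,\pi).
\end{equation}
From now on $\iint$ denotes integration over $(x,t)\in V\times[0,\infty)$ against $\pi\otimes dt$, and $\hat f=f/N$.

\begin{lemma}\label{test}
Let $0<\varepsilon<1/5$. There are weights $w_t\in\{1,3\}$ and functions $f_t:V\to(0,\varepsilon^{-1/2}]$, measurable in $t$, with $\av{f_t}\leq1$ and the following properties.
\begin{itemize}
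\item[(i)] $K_t(\nu,\nu,\nu)\leq w_t\big(\sum_y\nu(y)f_t(y)^2\big)K_t(\nu,\nu,\hat f_t)$ for every positive probability vector $\nu$.
\item[(ii)] $\iint w_tf_t(x)^2K_t(x,Q_x,\hat f_t)\leq(1+3\varepsilon)N/6$.
\item[(iii)] $\int_0^\infty\E|f_t(v_0)-f_t(v_1)|^3\,dt\leq1/\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Put
\[
\Lambda(t)=\max\{K_t(\hat f,\hat f,\hat f):f\geq0,\ \av{f^3}=1\}.
\]
This function is positive, Lipschitz and nonincreasing, it tends to zero, and $2/9\leq\Lambda(0)\leq1$. Choose $t_0$ with $\Lambda(t_0)=\varepsilon$. For $t\leq t_0$ let $w_t=1$ and let $f_t$ be the lexicographically smallest maximizer. For $t>t_0$ let $w_t=3$ and $f_t\equiv1$.

Let $t\leq t_0$. The maximizer has at least three positive coordinates, so $K_t(x,\hat f_t,\hat f_t)>0$ for every $x$. The first-order optimality conditions then force $f_t>0$ and
\begin{equation}\label{lagrange}
K_t(x,\hat f_t,\hat f_t)=\Lambda(t)f_t(x)^2.
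\end{equation}
Thus $f_t^2\leq1/\varepsilon$, and (i) follows from (\ref{newton}). For $t>t_0$, note that if three values of $A_t$ are distinct, then any fourth value differs from at least two of them. This gives $K_t(\nu,\nu,\nu)\leq3K_t(\nu,\nu,\pi)$, which is (i).

Suppose that $\Lambda$ is differentiable at $t\in(0,t_0)$. The nonnegative function $t'\mapsto\Lambda(t')-K_{t'}(\hat f_t,\hat f_t,\hat f_t)$ vanishes at $t$, so its derivative there is zero. By (\ref{flux}) and (\ref{lagrange}),
\[
-\Lambda'(t)=3\Lambda(t)\av{f_t^2(I-Q)f_t}+\frac6N\av{f_t^2K_t(\cdot,Q_\cdot,\hat f_t)}.
\]
Moreover, for $f\geq0$,
\[
\av{f^2(I-Q)f}=\tfrac12\E\big[(f(v_0)-f(v_1))^2(f(v_0)+f(v_1))\big]\geq\tfrac12\E|f(v_0)-f(v_1)|^3.
\]
Integration over $[0,t_0]$ proves (iii) and bounds this part of the integral in (ii) by $N/6$. By (\ref{kac}), the remaining part is at most $3\varepsilon N/6$.
\end{proof}

\subsection{Smoothing}
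For $s>0$ let $\nu_x=H_s(x,\cdot)$ and $h_s=\max_xH_{2s}(x,x)$. Let $A_t\mu$ be the image of a measure $\mu$ under $A_t$. Define a pseudometric on $V$ by
\[
\ell_t(x,y)^2=\E\|A_t\nu_x-A_t\nu_y\|_2^2=-g_t(\nu_x-\nu_y,\nu_x-\nu_y),
\]
where $\|\cdot\|_2$ is the Euclidean norm.

\begin{lemma}\label{smooth}
For nonnegative vectors $\mu,\mu'$ of mass at most one,
\begin{equation}\label{lip}
|K_t(\nu_x,\mu,\mu')-K_t(\nu_y,\mu,\mu')|\leq2\ell_t(x,y).
\end{equation}
Furthermore, $\int_0^\infty\E\,\ell_t(v_0,v_1)^2dt\leq Nh_s$, and $h_s\leq1/m+m\sqrt{k/s}$ for every integer $1\leq m\leq N$.
\end{lemma}
\begin{proof}
We may assume that $\mu,\mu'$ have mass one. For probability vectors $p,p',p''$, the sum of $p_ap'_bp''_c$ over distinct $a,b,c$ equals
\[
\sum_{b\neq c}p'_bp''_c-\sum_ap_a\big[p'_a(1-p''_a)+p''_a(1-p'_a)\big].
\]
The vector in brackets has $\ell^1$ norm, and hence Euclidean norm, at most two. Apply this to the images under $A_t$ and use the Cauchy--Schwarz inequality to get (\ref{lip}).

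By (\ref{poisson}),
\[
\int_0^\infty\E\,\ell_t(v_0,v_1)^2dt=-\frac2N\operatorname{Tr}[H_{2s}(I-Q)\tau]=\frac1N\operatorname{Tr}[H_{2s}(U-J)]\leq Nh_s.
\]
Finally let $\varphi=H_{2s}(x,\cdot)$. The spectral theorem gives $\varphi^{\top}(I-Q)\varphi\leq\sup_{\lambda\geq0}\lambda e^{-4s\lambda}\leq1/s$. So $\varphi$ changes by at most $\sqrt{k/s}$ along an edge. The $m$ vertices nearest to $x$ are within distance $m$ of it, and $\varphi\leq1/m$ at one of them.
\end{proof}

\section{Appendix C: From local inequalities to collision times}
Put $e_t(x)=g_t(x,Q_x)$ and $e'_t(x)=g_t(x,Q_x^2)$. By (\ref{taus}), both $\iint e_t(x)$ and $\iint e'_t(x)$ are less than $N/2$.

\begin{lemma}\label{transfer}
Fix $k\geq3$, $j\in\{2,3\}$ and $\kappa,\lambda\in[0,1]$. On each graph of a sequence of connected $k$-regular graphs with $N\to\infty$, let
\[
\psi_t(x)=\sum_{y,z}c_x(y,z)K_t(x,y,z),\qquad0\leq c_x(y,z)\leq Q(x,y)Q^{j-1}(x,z).
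\]
Suppose that
\begin{equation}\label{local}
\limsup_{r\to\infty}\limsup_{N\to\infty}\max_x\Big(\psi_r(x)-\kappa\big[(1-\lambda)e_r(x)+\lambda e'_r(x)\big]\Big)\leq0.
\end{equation}
Then $\limsup_NN^{-1}\iint\psi_t(x)\leq\kappa/6$.
\end{lemma}

For the largest allowed weights $c_x$, the integral $\iint\psi_t(x)$ equals $M_j$.

\begin{proof}
\emph{Step 1: choice of scales.} Fix $0<\varepsilon<1/5$ and $\omega>0$. Let $\cG=\{(x,t):e_t(x)\geq\varepsilon\}$. Let $\cG^+$ be the set of $(x,t)$ such that $(y,t)\in\cG$ for some $y$ equal or adjacent to $x$. The measure of $\cG^+$ is at most $(k+1)N/(2\varepsilon)$. Call a quantity \emph{negligible} if it is at most $C\omega N+o(N)$, where $C$ depends only on $k$ and $\varepsilon$.

Given $r,s>0$, put
\[
W_t(x)=\sum_y(Q+H_r+QH_r+Q^2H_r)(x,y)\,\ell_t(x,y).
\]
Each of the four kernels describes a walk with an independent number of steps having finite second moment. By the triangle inequality and stationarity, $\E\ell_t(v_0,v_n)^2\leq n^2\E\ell_t(v_0,v_1)^2$. Jensen's inequality and Lemma \ref{smooth} therefore give $\iint W_t(x)^2\leq C_rNh_s$, with $C_r$ depending only on $r$.

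Take an integer $m\geq1/\omega$. Choose $r_1$ so that, for every $r\geq r_1$, the inner upper limit in (\ref{local}) is less than $\omega$. Successively choose $s_i$ so large that $C_{r_i}h_{s_i}\leq\omega^2$ for all large $N$, and put $r_{i+1}=r_i+s_i$. These numbers do not depend on $N$. Since $\sum_{i\leq m}(e_{r_i}-e_{r_{i+1}})\leq1$, on each graph there is an index $i\leq m$ for which the integral of $e_{r_i}(x)-e_{r_{i+1}}(x)$ over $\cG^+$ is at most $1/m$ times the measure of $\cG^+$. Take $r=r_i$, $s=s_i$ and $u=r+s$. These remain bounded as $N\to\infty$. By this choice and the Cauchy--Schwarz inequality,
\begin{equation}\label{negl}
\iint_{\cG^+}\big(e_r(x)-e_u(x)\big)\quad\text{and}\quad\iint_{\cG^+}W_t(x)\quad\text{are negligible.}
\end{equation}

\emph{Step 2: separating the first $r$ units of time.} We have $\iint\psi_t(x)\leq u+\iint\psi_{t+u}(x)$. Outside $\cG$, (\ref{product}) gives
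\[
\psi_{t+u}(x)\leq\psi_t(x)\leq\varepsilon g_t(x,Q_x^{j-1}),
\]
so this region contributes at most $\varepsilon N/2$.

Put $a_t(x)=K_t(\nu_x,\nu_x,\nu_x)\leq1$. For independent walkers $X,Y,Z$ from $x,y,z$, ignoring collisions during $(r,u)$ gives
\[
K_{t+u}(x,y,z)\leq\E\big[K_t(\nu_{X_r},\nu_{Y_r},\nu_{Z_r});\ \text{no collision by time }r\big].
\]
Three applications of (\ref{lip}) yield $\psi_{t+u}(x)\leq\psi_r(x)a_t(x)+4W_t(x)$. Up to a negligible error, we conclude that
\begin{equation}\label{step2}
\iint\psi_t(x)\leq\frac{\varepsilon N}2+\kappa\iint_{\cG}\big[(1-\lambda)e_r(x)+\lambda e'_r(x)\big]a_t(x).
\end{equation}

\emph{Step 3: replacing $e'_r$ by $e_r$.} Since $\partial_rg_r\leq0$, we have $g_r(x,Q_y)+g_r(y,Q_x)\leq2g_r(x,y)$ for $x\neq y$. Fix $t$, and let $\chi$ indicate that $(v_0,t)\in\cG$ or $(v_1,t)\in\cG$. Symmetrizing in $v_0,v_1$ and using $|a_t(x)-a_t(y)|\leq6\ell_t(x,y)$, we get
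\begin{align*}
\av{1_{\cG}\,e'_ra_t}&\leq\E\big[\chi\,a_t(v_0)\,g_r(v_0,Q_{v_1})\big]\\
&\leq\E\big[\chi\,a_t(v_0)\,g_r(v_0,v_1)\big]+3\E\big[\chi\,\ell_t(v_0,v_1)\big]\leq\av{1_{\cG^+}(e_ra_t+3W_t)}.
\end{align*}
Up to a negligible error, the last integral in (\ref{step2}) is thus at most $\iint_{\cG^+}e_r(x)a_t(x)$.

\emph{Step 4: comparison with the collision flux.} Take $f=f_t$ from Lemma \ref{test}. Start $X,Y,Z$ independently from $x$, $Q_x$ and the sub-probability vector $\hat f$. At every time, the law of $Z$ gives each vertex mass at most $1/(N\sqrt\varepsilon)$. Counting initial coincidences and jumps, the chance that $Z$ meets $X$ or $Y$ by time $u$ is at most $2(1+2u)/(N\sqrt\varepsilon)$. The chance that $X$ and $Y$ first meet during $(r,u]$ is $e_r(x)-e_u(x)$. Hence, by the Markov property and then (\ref{lip}),
\begin{align*}
K_t(x,Q_x,\hat f)&\geq K_{t+u}(x,Q_x,\hat f)\\
&\geq\E\big[K_t(\nu_{X_r},\nu_{Y_r},H_u\hat f);\ X,Y\text{ do not meet by time }r\big]-(e_r-e_u)(x)-\frac{2(1+2u)}{N\sqrt\varepsilon}\\
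&\geq e_r(x)K_t(\nu_x,\nu_x,\hat f)-B_t(x),
\end{align*}
where
\[
B_t(x)=2W_t(x)+(e_r-e_u)(x)+\av{|H_uf-f|}+\frac{2(1+2u)}{N\sqrt\varepsilon}.
\]
Together with Lemma \ref{test}(i) for $\nu=\nu_x$, this gives
\begin{equation}\label{step4}
e_r(x)a_t(x)\leq w_tf(x)^2K_t(x,Q_x,\hat f)+\frac3\varepsilon B_t(x)+3\,|H_s(f^2)-f^2|(x).
\end{equation}
In $L^3(\pi)$ we have $\|H_u\varphi-\varphi\|\leq u\|(Q-I)\varphi\|\leq u(\E|\varphi(v_0)-\varphi(v_1)|^3)^{1/3}$. By Lemma \ref{test}(iii) and $f\leq\varepsilon^{-1/2}$, the functions $\av{|H_uf_t-f_t|}$ and $|H_s(f_t^2)-f_t^2|$ are therefore bounded in $L^3(\pi\otimes dt)$, uniformly in $N$. By H\"older's inequality their integrals over $\cG^+$ are $\mathcal O(N^{2/3})$. In view of (\ref{negl}), the last two terms of (\ref{step4}) have negligible integrals over $\cG^+$. The first term is controlled by Lemma \ref{test}(ii). Altogether,
\[
\limsup_N\frac1N\iint\psi_t(x)\leq\frac\varepsilon2+\frac{\kappa(1+3\varepsilon)}6+C\omega.
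\]
Let $\omega\to0$ and then $\varepsilon\to0$.
\end{proof}

\section{Appendix D: Proof of Conclusion \ref{c2}}
Put $q=1/(k-1)$. On the $k$-regular tree, the distance between two walkers that have not met decreases with probability $1/k$ at each jump and otherwise increases. Two walkers at distance $n$ therefore ever meet with probability $q^n$. If they start two random-walk steps apart, the probability is $1/k+(1-1/k)q^2=q$. Note that $\kappa_j=p_j/(1-q)\leq1$.

The tree is the universal cover of $G$. Independent walkers on it project to independent walkers on $G$, and collisions project to collisions. So non-collision probabilities on $G$ are at most those of any lifted configuration.

\subsection{Part (a): recurrent graphs}
By (\ref{product}), (\ref{taus}) and monotonicity in time, for every $r$,
\[
M_j\leq r+\frac N2\max_xe_r(x).
\]
Hence $\theta(G)\to0$ whenever $\lim_r\limsup_N\max_xe_r(x)=0$. This holds for square tori, because the difference of two walkers on $\mathbb Z^2$ is recurrent. (Finer three-walker estimates on $\mathbb Z^2$ are in Cox \textit{et al.} \cite{CMP}.) For the same reason it holds for the Cayley graphs of $\mathbb Z/n\mathbb Z$ with generators $\pm1,\ldots,\pm\lfloor k/2\rfloor$, and for their Cartesian products with an edge. These examples cover even and odd $k$, respectively.

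\subsection{Part (b): tree-like graphs}
Suppose that the girth tends to infinity. For fixed $r$, the quantities $K_r(x,Q_x,Q_x^{j-1})$ and $e_r(x)$ converge uniformly in $x$ to their values on the tree. As $r\to\infty$ these tend to $p_j$ and $1-q$. Lemma \ref{transfer} with $\lambda=0$ gives $\limsup M_j/N\leq\kappa_j/6$, as required.

For random regular graphs we use the usual separation of a short local phase from a mixed phase, as in \cite{CD,C20}. With probability tending to one, the spectral gap of $Q$ exceeds a constant $\gamma>0$ \cite{F}. For each fixed radius, the proportion of vertices whose ball is not a tree tends to zero in probability \cite{Bo}. It suffices to consider deterministic sequences with these two properties.

We have $|H_t(x,y)-1/N|\leq e^{-\gamma t}$. Let $u=(\log N)^2$ and $\bar\tau=\tau(\pi,\pi,\pi)$. After free motion for a time at least $u$, the mean of $\tau$ at the three positions is $(1+o(1))\bar\tau$, uniformly in the starting triple. In particular $\max\tau(x,y,z)\leq u+(1+o(1))\bar\tau$. The probability of a first collision during $(r,2u]$ is at most $6\int_r^{2u}(N^{-1}+e^{-2\gamma t})\,dt$. The Markov property at time $2u$ now gives, uniformly in $x,y,z$,
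\[
\tau(x,y,z)=\big[K_r(x,y,z)+\mathcal O(e^{-2\gamma r})+o(1)\big]\bar\tau+\mathcal O(u).
\]
Average this with $(x,y)=(v_0,v_1)$ and $z$ independent and uniform. By (\ref{kac}) the left side is $(1+o(1))N/6$. The average of $K_r$ tends to $1-q$ as $N\to\infty$ and then $r\to\infty$. Thus $\bar\tau/N\to1/(6(1-q))$. Averaging instead over $(v_0,v_1,v_j)$ gives $M_j/N\to\kappa_j/6$. This proves (b), and also $\ttr\leq\theta_k^+$.

\subsection{Part (c): the gap below the pair approximation}
On the tree, let $a$ be the probability that walkers from three consecutive vertices $y,x,z$ never collide. Let $a'$ be the same probability for three vertices along a geodesic with gaps one and two. Splitting according to the backtracking steps of $v_0,\ldots,v_3$ gives
\[
p_2=\frac{k-1}k\,a,\qquad p_3=\frac{k-1}{k^2}\,a+\frac{(k-1)^2}{k^2}\,a'.
\]
Substituting $(1-q)^2$ for $a$ and $(1-q)(1-q^2)$ for $a'$ in the definition of $\ttr$ gives exactly $\tp$. The union bound gives $a\geq(1-q)^2-2q^2$ and $a'\geq(1-q)(1-q^2)-2q^3$. This proves the first inequality of (c).

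We next bound $a$ from above. For coalescing walkers from $y,x,z$, write $\sim$ for eventual coalescence. Checking the five partitions shows that
\[
1_{\{\text{all distinct}\}}=1_{\{x\not\sim y\}}+1_{\{x\not\sim z\}}-1_{\{y\not\sim z\}}-2\cdot1_{\{y\sim z\not\sim x\}}.
\]
Hence $a=(1-q)^2-2\PP(y\sim z\not\sim x)$. One way for the last event to occur is as follows. The first jump takes the middle walker to an empty vertex. The second takes an outer walker to $x$. The third merges the two outer walkers, and the two remaining walkers never meet. This has probability at least $\frac{k-2}{3k}\cdot\frac2{3k}\cdot\frac2{3k}\,(1-q)$. Therefore
\begin{equation}\label{roota}
\sqrt a\leq1-q-\frac{4(k-2)}{27k^3}.
\end{equation}

Now let $G$ be arbitrary, and let $a_r\downarrow a$ be the analogue of $a$ for the time interval $[0,r]$. For distinct neighbors $y,z$ of $x$, lifting and (\ref{product}) give
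\[
K_r(x,y,z)\leq\sqrt{a_r\,g_r(x,y)\,g_r(x,z)}\leq\tfrac12\sqrt{a_r}\,\big(g_r(x,y)+g_r(x,z)\big).
\]
So $K_r(x,Q_x,Q_x)\leq(1-1/k)\sqrt{a_r}\,e_r(x)$. By Lemma \ref{transfer} and (\ref{roota}),
\begin{equation}\label{M2}
\limsup\frac{M_2}N\leq\frac{k-2}{6k}-\frac{2(k-1)(k-2)}{81k^4}.
\end{equation}
The event $v_2=v_0$ contributes exactly $M_2/k$ to $M_3$. The rest of $M_3$ is the integral of
\[
\psi_t(x)=\E\big[K_t(v_0,v_1,v_3)1_{\{v_2\neq v_0\}}\mid v_1=x\big].
\]
Only non-backtracking paths contribute to $\psi_t$. They have probability $(1-1/k)^2$ given $(v_0,v_1)$, and on them $v_1$ and $v_3$ lift to vertices at distance two. By (\ref{product}) and lifting, as $r\to\infty$,
\[
\psi_r(x)\leq\Big(1-\frac1k\Big)^2(1-q^2+o(1))\,e_r(x)=\Big(\frac{k-2}k+o(1)\Big)e_r(x),
\]
uniformly in $G$ and $x$. Lemma \ref{transfer} gives
\begin{equation}\label{M3}
\limsup\frac{M_3-M_2/k}N\leq\frac{k-2}{6k}.
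\end{equation}
Since $N\theta(G)=(1+2/k)M_2+2(M_3-M_2/k)$, the last inequality of (c) follows.

\subsection{Part (d): the tree is extremal}
By Lemma \ref{transfer}, with $\lambda=0$ for $j=2$ and $\lambda=1/2$ for $j=3$, the next lemma implies $\limsup M_j/N\leq\kappa_j/6$ along every sequence of connected $k$-regular graphs. This gives $\theta_k^+\leq\ttr$ and completes the proof.

\begin{lemma}
Let $k\geq100$ and $j\in\{2,3\}$. As $r\to\infty$, uniformly over connected $k$-regular graphs and their vertices $x$,
\[
K_r(x,Q_x,Q_x^{j-1})\leq\frac{\kappa_j}2\big[g_r(x,Q_x)+g_r(x,Q_x^{j-1})\big]+o(1).
\]
\end{lemma}
\begin{proof}
Run independent walkers $X,Y,Z$ on the covering tree during $[0,r]$. Here $X$ starts at a lift $o$ of $x$, while $Y$ and $Z$ start after $1$ and $j-1$ independent random-walk steps from $o$. Two walkers \emph{meet} if they occupy the same vertex of the tree, and \emph{touch} if their projections to $G$ coincide.

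Let $K$ be the probability that no two touch. Let $g_Y$ and $g_Z$ be the probabilities that $X$ does not touch $Y$ and $Z$, respectively, and let $p$ be the probability that $Y$ touches $Z$. With $\kappa=\kappa_j$, we must show that $K\leq\kappa(g_Y+g_Z)/2+o(1)$. All $o(1)$ terms below depend only on $k$ and $r$.

We have $K\leq1-p$, and $K\leq g_Yg_Z$ by (\ref{product}). If $1-p\leq\kappa^2$, then $K\leq\kappa\sqrt{g_Yg_Z}$ and we are done. Each pair ever meets with probability at most $q$; for $Y,Z$ with $j=3$ this is because their initial distance is odd. Thus $\kappa\geq(1-3q)/(1-q)=1-2/(k-2)$, and we may assume that
\begin{equation}\label{psmall}
p<1-\kappa^2\leq\frac4{k-2}.
\end{equation}
Let $\Omega$ be the event that no two walkers meet. Let $E_Y$ be the event that $X$ and $Y$ touch but do not meet, and define $E_Z$ likewise. Then
\begin{equation}\label{probs}
\PP(\Omega)=\kappa(1-q)+o(1),\quad\PP(E_Y)=1-q-g_Y+o(1),\quad\PP(E_Z)=1-q-g_Z+o(1).
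\end{equation}
If no two walkers touch, then $\Omega\setminus(E_Y\cup E_Z)$ occurs. Hence
\begin{equation}\label{incl}
K\leq\PP(\Omega)-\PP(E_Y)-\PP(E_Z)+\PP(E_Y\setminus\Omega)+\PP(E_Z\setminus\Omega)+\PP(E_Y\cap E_Z).
\end{equation}

\emph{Meetings with the third walker.} In this paragraph $Q$ and $H_t$ refer to the tree. There $Q$ has $\ell^2$ norm $2\sqrt{k-1}/k\leq1/5$ \cite{Ke}, and each row has squared norm $1/k$. So $Q^n(o,w)\leq5^{2-n}/k$ for $n\geq2$. For $m_i(t)=\max_w(Q^iH_t)(o,w)$, which is nonincreasing in $i$, this gives
\[
\int_0^\infty m_2(t)\,dt\leq\frac5{4k},\qquad\int_0^\infty m_1(t)\,dt\leq\frac9{4k}.
\]
Let $t_1,\ldots,t_n$ be the jump times of $(X,Y)$ in $[0,r]$. Count initial coincidences, jumps onto $Z$, and jumps by $Z$. Given $X$ and $Y$, the probability that $Z$ meets one of them is at most
\[
\frac2k+\sum_{i=1}^nm_1(t_i)+2\int_0^\infty m_2(t)\,dt.
\]
The event $E_Y$ depends only on $n$ and the successive positions of $(X,Y)$. Given these, the jump times are uniform order statistics on $[0,r]$, so the middle term has conditional mean at most $9n/(4kr)$. Since $n/r\to2$ in $L^1$,
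\begin{equation}\label{third}
\PP(E_Y\setminus\Omega)\leq\frac9k\,\PP(E_Y)+o(1).
\end{equation}
The same argument applies with $Y$ and $Z$ exchanged.

\emph{The overlap.} Let $\sigma_Y$ and $\sigma_Z$ be the first times at which $X$ touches $Y$ and $Z$. Let $E'_Y$ be the event that $\sigma_Y\leq r$ and $X_{\sigma_Y}\neq Y_{\sigma_Y}$. It contains $E_Y$, and the strong Markov property gives $\PP(E_Y)\geq(1-q)\PP(E'_Y)$. Consider right-continuous versions of the martingales
\[
F_t=\PP(E_Z\mid X_{[0,t]}),\qquad F'_t=\PP(Y\text{ touches }Z\mid Y_{[0,t]}).
\]
They are independent, so Doob's inequality gives, for $h>0$,
\[
\PP\big(\min\{\sup_tF_t,\ \sup_tF'_t\}>h\big)\leq\frac{p\,\PP(E_Z)}{h^2}.
\]
On $E'_Y$, condition on the paths of $X$ and $Y$ up to $\sigma_Y$. The conditional probability of $E_Z\cap\{\sigma_Z\geq\sigma_Y\}$ is at most $F_{\sigma_Y}$. It is also at most the conditional probability that $X$ touches $Z$ during $[\sigma_Y,r]$. After $\sigma_Y$ the projections of $X$ and $Y$ have the same conditional law, and $Z$ is independent of both. So this last probability is unchanged if $X$ is replaced by $Y$, and it is at most $F'_{\sigma_Y}$. Consequently
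\[
\PP(E_Y\cap E_Z,\ \sigma_Y\leq\sigma_Z)\leq\int_0^\infty\min\Big\{\PP(E'_Y),\frac{p\,\PP(E_Z)}{h^2}\Big\}dh=2\sqrt{p\,\PP(E'_Y)\PP(E_Z)}.
\]
Add the corresponding bound for $\sigma_Z\leq\sigma_Y$. By (\ref{psmall}) and $k\geq100$,
\begin{equation}\label{overlap}
\PP(E_Y\cap E_Z)\leq2\sqrt{\frac p{1-q}}\,\big[\PP(E_Y)+\PP(E_Z)\big]\leq0.41\,\big[\PP(E_Y)+\PP(E_Z)\big],
\end{equation}
because $4\sqrt{k-1}/(k-2)\leq4\sqrt{99}/98<0.41$.

Finally, $1-9/k-0.41\geq1/2\geq\kappa/2$. Inserting (\ref{third}) and (\ref{overlap}) into (\ref{incl}), and then using (\ref{probs}), we obtain
\[
K\leq\PP(\Omega)-\frac\kappa2\big[\PP(E_Y)+\PP(E_Z)\big]+o(1)=\frac\kappa2(g_Y+g_Z)+o(1).\qedhere
\]
\end{proof}

\end{document}
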